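\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dist}{\operatorname{dist}}

\title{On the lock-in probability and sample complexity of stochastic
approximation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} A short, self-contained proof is given of
Kamal's exponential estimate for the lock-in probability of stochastic
approximation when the noise has exponential tails. It consists of one
pathwise inequality and one maximal inequality, applied to a single
martingale over the whole time axis. No regularity of the step sizes is
needed. If $b$ is the sum of the squares of the remaining steps, the
error probability $O(\exp(-cb^{-1/4}))$ improves to
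$O(\exp(-cb^{-1/2}))$, and to $O(\exp(-c/b))$ under Kamal's step size
assumption. The same two inequalities yield his sample complexity
estimate.

\vspace{.3in}

\noindent \textbf{Key words:} stochastic approximation, attractor,
lock-in probability, maximal inequality, sample complexity

\section{Introduction}

The stochastic approximation scheme of Robbins and Monro \cite{robbins}
is commonly studied by comparison with an ordinary differential equation
(o.d.e.); see \cite{ljung}, \cite{benaim}, \cite{borkar}. Suppose that
at a late time $n_0$ the iterate is in the domain of attraction of an
attractor of this o.d.e. The conditional probability that the scheme
then converges to the attractor is called the lock-in probability.
Borkar (\cite{borkar0}; \cite{borkar}, Chapter 4) showed that it is
exponentially close to $1$ when the scaled noise is bounded. Kamal
(\cite{kamal}, Theorem 11) obtained an exponential estimate assuming
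only exponential tails. That is the theorem we reprove.

Kamal's proof divides time into blocks. It takes from \cite{borkar} a
reduction to the noise in each block, together with a convergence
theorem for bounded iterates. In each block the noise martingale is
stopped, the iterates are bounded by a level crossing argument, and the
increments are truncated and recentered for use in the Azuma--Hoeffding
inequality. A step size assumption and a convexity lemma then serve to
sum over the blocks. Blocks are also used in the extension to Markov
noise by Karmakar and Bhatnagar \cite{karmakar}, where the scaled noise
is bounded. Thoppe and Borkar \cite{thoppe} treat exponential tails by
means of Alekseev's formula and a martingale concentration inequality.
They sharpen Kamal's estimate and allow steps that are not square
summable, but they need a $C^2$ drift, and the attractor must be a
linearly stable equilibrium.

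Our first contribution is a proof, for general attractors and Lipschitz
drift, that has no sum over blocks, no level crossings, no truncation of
large increments and no separate convergence theorem. We form one
martingale, which counts the noise only while the iterate is in a fixed
compact set, and bound its supremum over all time. We then compare each
iterate with the o.d.e.\ solution started a fixed time earlier. The
resulting inequality has a free parameter $s$. Taking $s=0$ confines the
iterates to the compact set, letting $s\to\infty$ gives convergence, and
an intermediate value gives sample complexity. The only probabilistic
results quoted are Doob's maximal inequality and the a.s.\ convergence
of $L^2$-bounded martingales.

Our second contribution, a by-product, is a better estimate. Under
Kamal's hypotheses we obtain the rate that \cite{borkar} gives for
bounded noise.

The tools are classical, and only their arrangement is claimed here.
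Deducing stability deterministically from a bound on all partial sums of
the noise is the approach of Andrieu, Moulines and Priouret \cite{amp},
who work with a $C^1$ Liapunov function. That a path which shadows the
flow closely enough is captured by an attractor is shown by Bena\"{\i}m
(\cite{benaim}, Lemma 6.8 and Theorem 7.3; see also \cite{faure}) within
the theory of chain transitive limit sets. The Gronwall comparison in
Lemma \ref{path} is the usual one (\cite{borkar}, Chapter 2). Localizing
the noise by an indicator is a standard device, used recently in
\cite{chandak}, for example. Lemma \ref{noise} is a Bernstein inequality
proved in the usual way; compare \cite{freedman} and \cite{thoppe},
Theorem A.2.

Section 2 fixes the setting. The pathwise inequality is in section 3,
and section 4 completes the proof of the lock-in estimate. Section 5
deals with sample complexity.

\section{Preliminaries}

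We study the recursion in $\mathbb R^d$
\begin{equation}
x_{n+1}=x_n+a(n)[h(x_n)+M_{n+1}] \label{SA}
\end{equation}
under the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $h$ is Lipschitz, with constant $L$.
\item[\textbf{(A2)}] The $a(n)$ are positive numbers with
$\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.
\item[\textbf{(A3)}] With $\mathcal F_n=\sigma(x_0,M_1,\ldots,M_n)$, we
have $\mathbb E[M_{n+1}|\mathcal F_n]=0$ and
$\mathbb E[\|M_{n+1}\|^2|\mathcal F_n]\le c(1+\|x_n\|^2)$.
\end{itemize}
The exponential tail condition is that, for some positive constants
$C_1,C_2,v_0$, all $n$ and all $v\ge v_0$,
\begin{equation}
\mathbb P\left[\left.\frac{\|M_{n+1}\|}{1+\|x_n\|}>v\,\right|
\mathcal F_n\right]\le C_1e^{-C_2v}. \label{tail}
\end{equation}
Replacing $C_1$ by $\max(C_1,e^{C_2v_0})$ makes it valid for all
$v\ge0$.

Let $\Phi_t$ be the flow of $\dot x=h(x)$, and let $H$ be a nonempty
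compact asymptotically stable set. This means that trajectories starting
close enough to $H$ stay in any prescribed neighborhood of $H$, and that
the domain of attraction $G:=\{x:\Phi_t(x)\to H\}$ is a neighborhood of
$H$. As in \cite{borkar}, $B$ is a bounded open set with
$H\subset B\subset\bar B\subset G$.

This includes, with $G=\mathbb R^d$, the global setting of \cite{kamal}.
There $V\ge0$ is differentiable and tends to infinity with $\|x\|$,
$\nabla V\cdot h\le0$, and $H=\{V=0\}=\{\nabla V\cdot h=0\}$. Indeed,
the sublevel sets of $V$ are compact, positively invariant and shrink to
$H$, which gives stability. Also, $V$ is constant on the limit set of
any trajectory; that set is invariant, so $\nabla V\cdot h=0$ on it.

We use the familiar fact that $G$ is open and attraction is uniform: for
compact $Q\subset G$ and open $U\supset H$,
\begin{equation}
\Phi_u(Q)\subset U\quad\text{for all large }u. \label{uniform}
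\end{equation}
To see this, take an open $W$ with $H\subset W\subset G$ whose
trajectories stay in $U$. The open sets $\Phi_t^{-1}(W)$, $t\ge0$, have
union $G$, and finitely many of them cover $Q$.

Write $b(n):=\sum_{k\ge n}a(k)^2$ and $a^*(n):=\sup_{k\ge n}a(k)$, so
that $a^*(n)\le\sqrt{b(n)}$. Kamal's theorem asserts that, for $n_0$
sufficiently large,
\begin{equation}
\mathbb P[x_n\to H\,|\,x_{n_0}\in B]\ge
1-c_1\exp\left(-\frac{c\,\delta^{2/3}}{\sqrt[4]{b(n_0)}}\right),
\label{target}
\end{equation}
where $\delta>0$ is a constant determined by the o.d.e., by $B$ and by a
block length $T$. In addition to (A1)--(A3) and (\ref{tail}), he assumes
that $a(n)\le ca(m)$ for $n\ge m$, and the step size condition recalled
in section 4.3. We prove (\ref{target}) for every fixed $\delta>0$
without these two assumptions.

Time is measured from $n_0$, so $t(n):=\sum_{k=n_0}^{n-1}a(k)$. We write
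$\mathbb P_0$ and $\mathbb E_0$ for probability and expectation given
the event $\{x_{n_0}\in B\}$, assumed to have positive probability. This
event is in $\mathcal F_{n_0}$, so (A3) and (\ref{tail}) hold under
$\mathbb P_0$ for $n\ge n_0$. Any $\mathcal F_{n_0}$-measurable subevent
of positive probability would serve equally well. Constants never depend
on $n_0$, and the value of $c>0$ may vary between formulas.

\section{Convergence for small accumulated noise}

For $s\ge0$ let
\[
B_s:=\bigcup_{u\ge s}\Phi_u(B).
\]
By (\ref{uniform}) with $U=B$, the forward orbit of a compact
$Q\subset G$ lies in $\bar B\cup\bigcup_{0\le u\le u_0}\Phi_u(Q)$ for
some $u_0$, and this is a compact subset of $G$. We can therefore fix,
in turn,
\begin{itemize}
\item $r\in(0,1]$ such that the compact set
$K:=\{x:\dist(x,B_0)\le r\}$ lies in $G$;
\item $\tau>0$ such that $\Phi_\tau(K)\subset B$;
\item an upper bound $C$ for $\|h\|$ on the forward orbit of $K$.
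\end{itemize}
Note that $B\subset K$. For $n,m\ge n_0$ put
\[
\xi_{n+1}:=M_{n+1}\mathbb I\{x_n\in K\},\qquad
S_n:=\sum_{k=n_0}^{n-1}a(k)\xi_{k+1},
\]
\[
\varepsilon_m:=\sup_{j\ge m}\|S_j-S_m\|+LCb(m).
\]
The indicator is $\mathcal F_n$-measurable and $K$ is bounded. So by
(A3), $S_n$ is a martingale with $\mathbb E_0\|S_n\|^2\le cb(n_0)$, and
it converges a.s.

The next two statements concern a single sample path with
$x_{n_0}\in B$. We assume $b(n_0)\le1$, so that $a(k)\le1$ for
$k\ge n_0$.

\begin{lemma}\label{path}
Let $n\ge n_0$ and $0\le s\le t(n)$, and suppose that $x_k\in K$ for
$n_0\le k<n$. Let $m\ge n_0$ be the least index with
$t(n)-t(m)\le\tau+s+1$. Then
\[
\dist(x_n,B_s)\le e^{L(\tau+s+1)}\varepsilon_m .
\]
\end{lemma}

\begin{proof}
Put $z_k:=\Phi_{t(k)-t(m)}(x_m)$ for $m\le k\le n$. We first check that
$z_n\in B_s$. If $m=n_0$, this holds because $x_m\in B$ and $t(n)\ge s$.
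If $m>n_0$, minimality and $a(m-1)\le1$ give $t(n)-t(m)>\tau+s$. Then
$m<n$, so $x_m\in K$ and $\Phi_\tau(x_m)\in B$, and again $z_n\in B_s$.

In both cases $x_m\in K$, so the trajectory from $x_m$ has speed at most
$C$. Hence, for $m\le k<n$,
\[
\|z_{k+1}-z_k-a(k)h(z_k)\|
\le\int_0^{a(k)}\|h(\Phi_u(z_k))-h(z_k)\|\,\mathrm du\le LCa(k)^2,
\]
while $x_{k+1}-x_k-a(k)h(x_k)=S_{k+1}-S_k$ because $x_k\in K$.
Subtracting and summing,
\[
\|x_j-z_j\|\le\varepsilon_m+L\sum_{k=m}^{j-1}a(k)\|x_k-z_k\|,
\qquad m\le j\le n.
\]
By induction,
$\|x_j-z_j\|\le\varepsilon_m\prod_{k=m}^{j-1}(1+La(k))
\le\varepsilon_me^{L(t(j)-t(m))}$. Take $j=n$.
\end{proof}

Set $\eta_0:=\frac13re^{-L(\tau+1)}$.

\begin{corollary}\label{capture}
If $LCb(n_0)\le\eta_0$ and $\sup_n\|S_n\|\le\eta_0$, then $x_n\in K$ for
all $n\ge n_0$. If moreover $S_n$ converges, then $x_n\to H$.
\end{corollary}

\begin{proof}
Every $\varepsilon_m$ is at most $3\eta_0$. If $x_k\in K$ for
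$n_0\le k<n$, Lemma \ref{path} with $s=0$ gives $\dist(x_n,B_0)\le r$,
that is, $x_n\in K$. The first claim follows by induction.

Now fix $s$ and let $n\to\infty$ in Lemma \ref{path}. Since
$t(m)\ge t(n)-\tau-s-1\to\infty$, we have $m\to\infty$, and so
$\varepsilon_m\to0$ if $S_n$ converges. Thus $\dist(x_n,B_s)\to0$ for
every $s$. By (\ref{uniform}), each neighborhood of $H$ contains some
$B_s$. Hence $x_n\to H$.
\end{proof}

\section{Lock-in probability}

By Corollary \ref{capture}, as soon as $b(n_0)\le1$ and
$LCb(n_0)\le\eta_0$,
\begin{equation}
\mathbb P_0[x_n\not\to H]\le
\mathbb P_0\Big[\sup_n\|S_n\|>\eta_0\Big]. \label{reduction}
\end{equation}
It remains to estimate the right hand side. From here on we abbreviate
$a^*=a^*(n_0)$ and $b=b(n_0)$.

\subsection{Bound for $\sup_n\|S_n\|$}

\begin{lemma}\label{noise}
Under (\ref{tail}) there is $c>0$ such that, for all $n_0$ and all
$0<\eta\le1$,
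\[
\mathbb P_0\Big[\sup_n\|S_n\|>\eta\Big]\le
2d\exp\left(-\frac{c\,\eta^2}{a^*+b}\right).
\]
\end{lemma}

\begin{proof}
Let $\theta:=C_2/(2\max_{x\in K}(1+\|x\|))$. By (\ref{tail}),
$\mathbb P[\|\xi_{k+1}\|>u|\mathcal F_k]\le C_1e^{-2\theta u}$ for
$u\ge0$, so
\[
\mathbb E\big[\|\xi_{k+1}\|^2e^{\theta\|\xi_{k+1}\|}\big|\mathcal F_k\big]
\le C_1\int_0^\infty(2u+\theta u^2)e^{-\theta u}\,\mathrm du=:D<\infty .
\]
Let $w$ be a unit vector and $0<\lambda\le\theta/a^*$. Since
$e^y\le1+y+y^2e^{|y|}$ and $\xi_{k+1}$ has conditional mean zero,
\[
\mathbb E\big[e^{\lambda a(k)w\cdot\xi_{k+1}}\big|\mathcal F_k\big]
\le1+D\lambda^2a(k)^2\le e^{D\lambda^2a(k)^2},\qquad k\ge n_0 .
\]
The positive submartingale $e^{\lambda w\cdot S_n}$ thus has mean at
most $e^{D\lambda^2b}$, and Doob's maximal inequality gives
\[
\mathbb P_0\Big[\sup_nw\cdot S_n>v\Big]\le e^{D\lambda^2b-\lambda v}.
\]
Take $v=\eta/\sqrt d\le1$ and $\lambda=\kappa v/(a^*+b)$, where
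$\kappa:=\min(\theta,1/(2D))$. Then $\lambda a^*\le\theta$ and
$D\lambda b\le v/2$, so the bound is at most $e^{-\lambda v/2}$. If
$\|S_n\|>\eta$, then $w\cdot S_n>v$ for one of the $2d$ signed
coordinate vectors $w$. The lemma follows with $c=\kappa/(2d)$.
\end{proof}

\subsection{Bound for the error probability}

\begin{theorem}\label{main}
Assume (A1)--(A3) and (\ref{tail}). There is $c>0$ such that, for all
sufficiently large $n_0$,
\begin{align*}
\mathbb P[x_n\to H\,|\,x_{n_0}\in B]
&\ge1-2d\exp\left(-\frac{c}{a^*(n_0)+b(n_0)}\right)\\
&\ge1-2d\exp\left(-\frac{c}{2\sqrt{b(n_0)}}\right).
\end{align*}
In particular, for any fixed $\delta>0$, Kamal's estimate (\ref{target})
holds with $c_1=2d$ for all sufficiently large $n_0$.
\end{theorem}

\begin{proof}
The first inequality is (\ref{reduction}) combined with Lemma
\ref{noise} for $\eta=\eta_0$. The second holds because
$a^*+b\le2\sqrt b$ when $b\le1$. Finally $b(n_0)\to0$, and
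$1/(2\sqrt b)\ge\delta^{2/3}/\sqrt[4]{b}$ once
$2\delta^{2/3}\sqrt[4]{b}\le1$.
\end{proof}

This completes the proof of Kamal's theorem.

\begin{remark}
Without (\ref{tail}), Doob's inequality for $\|S_n\|^2$ bounds the right
hand side of (\ref{reduction}) by $cb/\eta_0^2$. This reproves the
estimate $1-O(b(n_0))$ of \cite{borkar}, Chapter 4, Theorem 8. Kamal's
result that tight iterates converge a.s.\ when $G=\mathbb R^d$ then
follows by his argument: choose $B$ with
$\inf_n\mathbb P[x_n\in B]$ close to $1$, and let $n_0\to\infty$.
\end{remark}

\subsection{The role of the step size assumption}

Fix $T>0$ and put $n_{i+1}:=\min\{n:t(n)\ge t(n_i)+T\}$. Kamal assumes
that any two steps with indices in the same block $[n_i,n_{i+1})$ have
ratio less than a constant $\gamma_T$.

\begin{corollary}
If this assumption is added to those of Theorem \ref{main}, then for all
sufficiently large $n_0$,
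\[
\mathbb P[x_n\to H\,|\,x_{n_0}\in B]\ge1-2d\,e^{-c/b(n_0)}.
\]
\end{corollary}

\begin{proof}
Let $k\ge n_0$. The steps in the block containing $k$ add up to at least
$T$, and each is at least $a(k)/\gamma_T$. So $b\ge Ta(k)/\gamma_T$, and
therefore $a^*+b\le(1+\gamma_T/T)b$.
\end{proof}

\begin{remark}
Without such an assumption the power $\sqrt{b(n_0)}$ in Theorem
\ref{main} is best possible, even for nonincreasing steps. Take $d=1$,
$h(x)=-\sin x$, $H=\{0\}$, $B=(-1,1)$, $x_0=0$ and i.i.d.\ noise with
density $\frac12e^{-|u|}$. For $j=0,1,\ldots$ in turn, use the step
$\alpha_j=2^{-2^j}$ exactly $1/\alpha_j$ times. If $n_0$ is the last
index with step $\alpha_j$, then
$b(n_0)=\alpha_j^2+\sum_{i>j}\alpha_i\le3\alpha_j^2$. From any point of
$B$, that one step lands in $2\pi+B$ with probability at least
$e^{-10/\alpha_j}$. Given this, for large $j$ the iterates converge to
$2\pi$ with probability at least $\frac12$, by Theorem \ref{main} for
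the attractor $\{2\pi\}$. So the error probability is at least
$\frac12\exp(-18/\sqrt{b(n_0)})$ for infinitely many $n_0$.
\end{remark}

\section{Application: sample complexity}

Let $\bar x(t)$, $t\ge0$, be the piecewise linear path with
$\bar x(t(n))=x_n$; recall that $t=0$ corresponds to the index $n_0$.
Write $N_\delta(A)$ for the open $\delta$-neighborhood of a set $A$.

\begin{theorem}\label{sample}
Assume (A1)--(A3) and (\ref{tail}), and fix $\gamma\ge0$ and $\delta>0$.
There is $c>0$ such that, for all sufficiently large $n_0$,
\[
\mathbb P[\bar x(t)\in N_\delta(B_\gamma)\ \forall t\ge\gamma\,|\,
x_{n_0}\in B]\ge1-2d\exp\left(-\frac{c}{a^*(n_0)+b(n_0)}\right).
\]
\end{theorem}

\begin{proof}
Choose $0<\eta\le\eta_0$ with $3\eta(1+e^{L(\tau+\gamma+1)})<\delta$.
Let $n_0$ be so large that $b\le1$, $LCb\le\eta$ and $Ca^*\le\eta$.
Suppose that $\sup_n\|S_n\|\le\eta$. By Corollary \ref{capture} the
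iterates stay in $K$, so consecutive ones are at most
$Ca^*+2\eta\le3\eta$ apart. Given $t\ge\gamma$, let $n\ge n_0$ be the
least index with $t(n)\ge t$. Then $\|\bar x(t)-x_n\|\le3\eta$, and
Lemma \ref{path} with $s=\gamma$ gives
$\dist(x_n,B_\gamma)\le3\eta e^{L(\tau+\gamma+1)}$. Hence
$\bar x(t)\in N_\delta(B_\gamma)$. Now apply Lemma \ref{noise}.
\end{proof}

Kamal's version (\cite{kamal}, Theorem 12) is phrased in terms of a
Liapunov function $V$ and the sets $H^\epsilon:=\{V<\epsilon\}$, where
$\{V\le\epsilon\}\subset B$. His constants $T,\Delta>0$ satisfy
\[
V(\Phi_T(x))\le V(x)-\Delta\ \text{ for }x\in\bar B\setminus H^\epsilon,
\qquad\Phi_T(\bar B)\subset\bar B .
\]
The inclusion is implicit in \cite{kamal}. The constant $\delta_B$ in
his statement is defined by requiring that a path which starts a block
in $B$, and stays within $\delta_B$ of the o.d.e., ends the block in
$B$; and the block lengths tend to $T$. His waiting time is
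\[
\gamma=q(T+1),\qquad q:=\frac{\max_{\bar B}V-\epsilon}{\Delta/2}.
\]
Let $k=\lfloor q\rfloor$ and $x\in B$. Either $\Phi_{jT}(x)\in
H^\epsilon$ for some $j<k$, or
\[
V(\Phi_{kT}(x))\le\max_{\bar B}V-k\Delta<\epsilon+\Delta/2 .
\]
As $kT\le\gamma$ and $V$ does not increase along trajectories,
$B_\gamma\subset H^{\epsilon+\Delta/2}$. Theorem \ref{sample} and the
comparison of exponents in the proof of Theorem \ref{main} now give
Kamal's sample complexity estimate.

\begin{corollary}
In this setting, for any fixed $\delta>0$ and all sufficiently large
$n_0$,
\[
\mathbb P\big[\bar x(t)\in N_\delta(H^{\epsilon+\Delta/2})\
\forall t\ge\gamma\,\big|\,x_{n_0}\in B\big]\ge
1-2d\exp\left(-\frac{c\,\delta^{2/3}}{\sqrt[4]{b(n_0)}}\right).
\]
\end{corollary}

\begin{thebibliography}{99}

\bibitem{amp} C.\ Andrieu, \'E.\ Moulines and P.\ Priouret, Stability of
stochastic approximation under verifiable conditions, \textit{SIAM J.\
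Control Optim.} 44 (2005), 283--312.

\bibitem{benaim} M.\ Bena\"{\i}m, Dynamics of stochastic approximation
algorithms, \textit{S\'eminaire de Probabilit\'es} 33 (1999), 1--68.

\bibitem{borkar0} V.\ S.\ Borkar, On the lock-in probability of
stochastic approximation, \textit{Combin.\ Probab.\ Comput.} 11 (2002),
11--20.

\bibitem{borkar} V.\ S.\ Borkar, \textit{Stochastic Approximation: A
Dynamical Systems Viewpoint}, Hindustan Book Agency and Cambridge
University Press, 2008.

\bibitem{chandak} S.\ Chandak, Concentration and mean-square bounds for
contractive stochastic approximation: a unified elementary approach,
arXiv:2607.17595.

\bibitem{faure} M.\ Faure and G.\ Roth, Stochastic approximations of
set-valued dynamical systems: convergence with positive probability to
an attractor, \textit{Math.\ Oper.\ Res.} 35 (2010), 624--640.

\bibitem{freedman} D.\ A.\ Freedman, On tail probabilities for
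martingales, \textit{Ann.\ Probab.} 3 (1975), 100--118.

\bibitem{kamal} S.\ Kamal, On the convergence, lock-in probability, and
sample complexity of stochastic approximation, \textit{SIAM J.\ Control
Optim.} 48 (2010), 5178--5192. Theorem numbers refer to arXiv:1007.4684.

\bibitem{karmakar} P.\ Karmakar and S.\ Bhatnagar, Dynamics of
stochastic approximation with iterate-dependent Markov noise under
verifiable conditions in compact state space with the stability of
iterates not ensured, arXiv:1601.02217.

\bibitem{ljung} L.\ Ljung, Analysis of recursive stochastic algorithms,
\textit{IEEE Trans.\ Automat.\ Control} 22 (1977), 551--575.

\bibitem{robbins} H.\ Robbins and S.\ Monro, A stochastic approximation
method, \textit{Ann.\ Math.\ Statist.} 22 (1951), 400--407.

\bibitem{thoppe} G.\ Thoppe and V.\ S.\ Borkar, A concentration bound
for stochastic approximation via Alekseev's formula, \textit{Stochastic
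Systems} 9 (2019), 1--26.

\end{thebibliography}

\end{document}
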